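# A Counting Proof of the Fuchs–Tropp Recovery Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*— Fuchs and Tropp showed that ℓ₁ minimization recovers the sparsest representation of a signal over a finite dictionary whenever that representation has a dual certificate. This note proves the complex version with one count and one application of the triangle inequality. When the sparsest representation is unique, the argument dispenses with the linear independence step of earlier proofs. One additional step handles ties. An example shows that a certificate does not exclude ties, so uniqueness of the sparsest representation cannot be deduced from it.**

***Index Terms*— Basis Pursuit, dual certificate, redundant dictionaries, sparse representations.**

## I. Introduction

Fix a finite family of unit vectors $\{\varphi_\omega : \omega \in \Omega\}$ that spans $\mathbb{C}^d$. The family is called a *dictionary*, its members are *atoms*, and $\Phi$ denotes the matrix that has the atoms as its columns. A *representation* of a signal $s \in \mathbb{C}^d$ is a vector $b \in \mathbb{C}^\Omega$ with $\Phi b = s$. Writing $\|b\|_0$ for the number of nonzero entries of $b$, we seek a sparsest representation:

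$$\min_{b \in \mathbb{C}^\Omega} \|b\|_0 \qquad \text{subject to} \qquad \Phi b = s. \tag{P$_0$}$$

The Basis Pursuit method of Chen, Donoho, and Saunders [1] solves a convex problem in its place:

$$\min_{b \in \mathbb{C}^\Omega} \|b\|_1 \qquad \text{subject to} \qquad \Phi b = s. \tag{P$_1$}$$

For real dictionaries, Fuchs [2] found a condition under which (P₁) returns the sparsest representation. Tropp [3] extended the result to complex dictionaries. Other proofs, in various settings, are due to Candès–Romberg–Tao [4], Candès–Romberg [5], Plumbley [6], Rauhut [7], and Zhang–Yin–Cheng [8]; see also [9, Thm. 4.26]. Each of them passes through the linear independence of the optimal atoms.

This note observes that a count can replace that step when the sparsest representation is unique. The resulting proof consists of a few sentences and one display. We also prove the ℓ₁ conclusion when several representations tie for sparsest, at the cost of one more step.

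## II. The Certificate Condition

Let $x$ be a representation of $s$, and let $\Lambda$ list the positions of its nonzero entries. (In [3], these objects are called $b'_{\mathrm{opt}}$ and $\Lambda_{\mathrm{opt}}$.) A star denotes the conjugate transpose, and $\operatorname{sgn} z = z/|z|$ for a nonzero complex number $z$.

*Definition 1 (Certificate):* A vector $h \in \mathbb{C}^d$ is a *certificate* for $x$ if

1. $\varphi_\lambda^*\, h = \operatorname{sgn} x_\lambda$ for every $\lambda \in \Lambda$, and
2. $|\varphi_\omega^*\, h| < 1$ for every $\omega \notin \Lambda$.

Here is the main theorem of [3]. Its real case is the result of Fuchs.

*Theorem 2 (Tropp [3, Thm. 5]):* Suppose that $x$ is the sparsest representation of $s$, in the sense that every other representation has more nonzero entries. If $x$ has a certificate, then $x$ is the unique solution of (P₁), as well as of (P₀).

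We have spelled out the meaning of "the sparsest" because it matters. The proof in [3] closes with an argument meant to deduce from the certificate that (P₀) has only one solution. That argument needs a certificate for each of two competing solutions, whereas the hypothesis supplies one. The gap cannot be closed.

*Example 3:* In $\mathbb{C}^2$, take

$$\Phi = \begin{bmatrix} 1 & 3/5 & 0 \\ 0 & 4/5 & 1 \end{bmatrix}, \qquad s = \begin{bmatrix} 8/5 \\ 4/5 \end{bmatrix}, \qquad h = \begin{bmatrix} 1 \\ 1/2 \end{bmatrix}.$$

The signal is not a multiple of an atom, so the representations $x = (1,1,0)$ and $(8/5,\,0,\,4/5)$ both solve (P₀). Yet $\Phi^* h = (1,\,1,\,1/2)$, so $h$ is a certificate for $x$.

This phenomenon is known. Plumbley [6] distinguishes the two kinds of uniqueness, and Zhao [10, Ex. 3.4] exhibits a certified representation that ties for sparsest. If "the sparsest" is read as "a sparsest," then the uniqueness claim for (P₀) is false, and Theorem 4 below proves the rest of the statement.

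The shortest earlier proofs known to us are those of Rauhut [7, Thm. 2.8] and, in the real case, Zhang–Yin–Cheng [8, proof of Thm. 2]. Both take linear independence as a hypothesis. To obtain Theorem 2 along their route, one takes four steps.

- (a) Show by elimination that the atoms of a sparsest representation are linearly independent.
- (b) Deduce that every other representation $b$ has a nonzero entry outside $\Lambda$.
- (c) Split $b$ into its parts on and off $\Lambda$, and apply Hölder's inequality to each part to bound $h^* s$.
- (d) Compare the bound with the identity $h^* s = \|x\|_1$.

Tropp's original proof uses a strict form of Hölder's inequality and two cases in place of (c).

## III. Proof by Counting

We argue directly from Definition 1.

*Proof of Theorem 2:* Let $h$ be a certificate for $x$, and let $b$ be any other representation of $s$. Since $b$ has more nonzero entries than $x$, one of them lies outside $\Lambda$. Therefore

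$$\|x\|_1 \;=\; |h^* \Phi x| \;=\; |h^* \Phi b| \;\le\; \sum_{\omega \in \Omega} |h^* \varphi_\omega|\,|b_\omega| \;<\; \|b\|_1. \tag{1}$$

The first equality holds because $(h^* \varphi_\lambda)\, x_\lambda = |x_\lambda|$ on $\Lambda$. The last inequality holds because $|h^* \varphi_\omega|$ equals one on $\Lambda$ and is less than one elsewhere. ∎

The calculation (1) is valid for every representation $b$ with a nonzero entry outside $\Lambda$. To allow ties, we need only find such an entry in another way. The real case of the next result appears in [10, Thm. 3.3], and the complex ℓ₁ conclusion is established by the argument in [3].

*Theorem 4:* Suppose that $x$ solves (P₀), perhaps not uniquely, and that $x$ has a certificate. Then $x$ is the unique solution of (P₁). In particular, at most one solution of (P₀) has a certificate.

*Proof:* Let $b$ be another representation, say with $b_k \ne x_k$. If $b$ vanished outside $\Lambda$, then $k$ would belong to $\Lambda$, and

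$$\frac{x_k\, b - b_k\, x}{x_k - b_k}$$

would be a representation of $s$ that vanishes both outside $\Lambda$ and at $k$. It would be sparser than $x$, which is impossible. So $b$ has a nonzero entry outside $\Lambda$, and (1) applies. ∎

Thus (P₀) does have a unique solution if *every* solution has a certificate. This is what the closing argument in [3] establishes.

The proof of Theorem 2 compares $x$ with one rival at a time and never forms a third representation. It therefore survives any side constraint on the coefficients.

*Corollary 5:* Let $F$ be an arbitrary subset of $\mathbb{C}^\Omega$, and add the constraint $b \in F$ to both (P₀) and (P₁). If $x$ is the unique solution of the first problem and has a certificate, then $x$ is the unique solution of the second.

*Proof:* Repeat the proof of Theorem 2 with $b \in F$. ∎

Under these hypotheses the optimal atoms can be linearly dependent. For instance, take $F = \mathbb{Z}^4$ and

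$$\Phi = \frac15 \begin{bmatrix} 3 & 3 & 3 & 0 \\ 4 & -4 & 4\mathrm{i} & 5 \end{bmatrix}, \qquad s = \frac15 \begin{bmatrix} 9 \\ 4\mathrm{i} \end{bmatrix}, \qquad h = \begin{bmatrix} 5/3 \\ 0 \end{bmatrix}.$$

The integer representations are $(1+5n,\; 1-5n,\; 1,\; -8n)$ for $n \in \mathbb{Z}$. The only sparsest one is $x = (1,1,1,0)$, and $h$ certifies it because $\Phi^* h = (1,1,1,0)$. Its three atoms lie in $\mathbb{C}^2$, so the conclusion of step (a) is false here, while the counting proof still applies. The count is therefore not a disguised appeal to linear independence.

*Remark 6:* The earlier proofs were already short, and the gain is modest. The estimate (1) is not new. It is the weak duality calculation of [3] and [5], and it is the estimate of [7] and [8] written without splitting the sum. The fact that a certificate confines every ℓ₁ minimizer to $\Lambda$ is explicit in [4, Lem. 2.1] and [5, Lem. 4.3]. Our contribution is to replace steps (a) and (b) in the proof of Theorem 2 by a count, which we have not seen done elsewhere. The extra step in Theorem 4 is the classical elimination argument, applied once to the pair $x$, $b$. For ties, then, we merge (a) and (b) into a single step, but we do not avoid elimination.
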